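# A short proof of the characterization of average-case statistical query complexity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Testing in the SQ model

In the statistical query (SQ) model of Kearns [5], an algorithm sees an unknown distribution only through approximate averages. It chooses a function $\phi$ with values in $[-1,1]$, and an oracle reports the mean of $\phi$ with an adversarial error of at most $\tau$. We consider the problem of deciding whether the unknown distribution equals a reference $D_0$ or belongs to a class $\mathcal D$ of $N$ alternatives.

**Worst-case testing** Feldman [4] showed that this is a covering problem. Up to a constant factor in the tolerance, a deterministic algorithm amounts to a list of queries in which every alternative is distinguished from $D_0$ by some query. Starting from this observation, he characterized the worst-case number of queries by a statistical dimension.

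**Average-case testing** Boix-Adserà [2] placed a prior on $\mathcal D$ and studied the least expected number $C(\tau)$ of queries made by an algorithm that never errs. He defined an average-case statistical dimension $ASD(\tau)$, and his main result [2, Theorem 2.4] states that

$$ASD(\tau)/2\;\le\; C(\tau)\;\le\; ASD(2\tau)\cdot O(\log N).$$

### 1.2 A simpler analysis

We prove this theorem with the harmonic number $H_N=\sum_{i=1}^N 1/i$ in place of $O(\log N)$. We keep the standard adversary and the greedy algorithm of [2], and replace the analysis of both. The proof in [2], which is the only earlier one we know, estimates how much prior mass survives after each query. Our proof needs no such estimate in either direction.

1. **Lower bound** The argument in [2] bounds the surviving mass below by a linear function of time and sums up to a chosen horizon. As written, it reaches the constant $1/4$ rather than the stated $1/2$.

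   We instead draw two independent alternatives and ask which is distinguished first. Symmetry and a union bound then give the constant $1/2$. The same counting of pairs underlies the classical inequalities for completion times in single-machine scheduling; see Queyranne [7].

2. **Upper bound** The argument in [2] derives a quadratic recurrence for the surviving mass, cuts it off at mass $1/N$, splits the earlier steps into dyadic phases, and bounds the length of each phase. One could also solve the recurrence by telescoping reciprocals, as in the analysis of gradient descent [6].

   We bypass the recurrence. The mean of a positive integer random variable $T$ equals both $\sum_i\mathbb P[T\ge i]$ and $\sum_i i\,\mathbb P[T=i]$, and one application of Cauchy–Schwarz compares the two sums. Cauchy–Schwarz with the same harmonic weights gives the first-moment case of Arıkan's guessing inequality [1].

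Minimizing the expected time at which a random element is covered is the min-sum set cover problem. Feige, Lovász and Tetali [3] gave a short proof that the greedy algorithm approximates it within a factor of 4. We do not use that theorem, and none of the cited results is needed in the proofs below.

### 1.3 Overview

Section 2.1 defines the testing problem. Section 2.2 defines the dimension and contains the whole proof. Section 2.3 is a supplement, showing that the factor $H_N$ has the best possible order.

## 2 Average-case statistical query complexity

### 2.1 Definition

Fix a set $\mathcal D$ of $N$ distributions on an alphabet $\mathcal Z$, a prior $P$ on $\mathcal D$, and a reference distribution $D_0\notin\mathcal D$. Alternatives of prior mass zero never occur, so we discard them. A *query* is a function $\phi:\mathcal Z\to[-1,1]$, and we write $D[\phi]=\mathbb E_{z\sim D}[\phi(z)]$.

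**Definition 2.1** (Average-case many-to-one testing [2])**.** *On input $D\in\mathcal D\cup\{D_0\}$, an oracle of tolerance $\tau>0$ may answer a query $\phi$ with any number within $\tau$ of $D[\phi]$. An algorithm, possibly adaptive and randomized, solves the testing problem if, for every input and every such oracle, it almost surely halts and correctly reports whether $D=D_0$.*

*Its cost is its expected number of queries, over its coins and $D\sim P$, against the worst oracle. The complexity $C(\tau)$ is the infimum of the costs of the algorithms that solve the problem, and is $\infty$ if there are none.*

### 2.2 Characterization by the average-case statistical dimension

Say that $\phi$ *$\tau$-distinguishes* $D$ if $|D[\phi]-D_0[\phi]|>\tau$. For $S\subseteq\mathcal D$, the largest mass in $S$ that one query can distinguish is

$$b_\tau(S)=\max_\phi\; P\big(\{D\in S:\ \phi\ \ \tau\text{-distinguishes}\ D\}\big).$$

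The maximum is attained because $S$ has finitely many subsets.

**Definition 2.2** (Average-case statistical dimension [2])**.** *With the convention that $x/0=\infty$ for $x>0$, let*

$$ASD(\tau)=\max_{\emptyset\ne S\subseteq\mathcal D}\ \frac{P(S)^2}{b_\tau(S)}.$$

In the notation of [2], our $C(\tau)$ and $ASD(\tau)$ are $C(P_D,D_0,\tau)$ and $ASD(P_D,D_0,\tau)$, with $P_D=P$.

**Theorem 2.3.** *For every $\tau>0$,*

$$ASD(\tau)/2\;\le\;C(\tau)\;\le\;ASD(2\tau)\cdot H_N\;\le\;ASD(2\tau)\cdot(1+\ln N).$$

*Proof.* **Lower bound.** Let $A$ solve the problem. Run it against the oracle that answers $D_0[\phi]$ whenever this is allowed, and answers the exact mean otherwise. Fix the coins of $A$; almost surely, $A$ is then correct on all $N+1$ inputs. Let $\phi_1,\phi_2,\ldots$ be its queries on input $D_0$.

The run on an input $D\in\mathcal D$ coincides with the run on $D_0$ until a query $\tau$-distinguishes $D$. The two runs reach different verdicts, so some $\phi_i$ must $\tau$-distinguish $D$. If $T(D)$ is the first such $i$, then $A$ makes at least $T(D)$ queries on $D$.

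Take a nonempty $S\subseteq\mathcal D$ and independent $D,D'\sim P$. Then

$$P(S)^2\;\le\;2\,\mathbb P\big[D,D'\in S\text{ and }T(D')\le T(D)\big]\;\le\;2\,b_\tau(S)\,\mathbb E[T(D)].$$

The first inequality holds by the symmetry between $D$ and $D'$. For the second, condition on $D$: each of the first $T(D)$ queries distinguishes mass at most $b_\tau(S)$ in $S$. Hence $b_\tau(S)>0$ for every such $S$, and $\mathbb E[T(D)]\ge ASD(\tau)/2$. Averaging over the coins gives the lower bound.

**Upper bound.** We may assume that $d=ASD(2\tau)$ is finite. Set $S_1=\mathcal D$. While $S_i$ is nonempty, choose a query $\phi_i$ that $2\tau$-distinguishes a subset of $S_i$ of mass $b_{2\tau}(S_i)\ge P(S_i)^2/d>0$, and delete this subset to obtain $S_{i+1}$. Each $D\in\mathcal D$ is deleted at some step $T(D)\le N$. For $D\sim P$, the random variable $T=T(D)$ satisfies, by construction,

$$\mathbb P[T\ge i]^2\le d\;\mathbb P[T=i]\qquad\text{for all } i\ge1.\tag{1}$$

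The algorithm asks the queries $\phi_i$ in order. It reports "not $D_0$" as soon as an answer differs from $D_0[\phi_i]$ by more than $\tau$, and reports "$D_0$" if the list runs out. On input $D_0$, no such answer is possible. On input $D\in\mathcal D$, one arrives by step $T(D)$, since $\phi_{T(D)}$ has a gap of more than $2\tau$ and the oracle's error is at most $\tau$. So the algorithm is correct, and $C(\tau)\le\mathbb E[T]$.

By Cauchy–Schwarz and (1),

$$\mathbb E[T]^2=\Big(\sum_{i=1}^N\mathbb P[T\ge i]\Big)^2\le\Big(\sum_{i=1}^N\frac1i\Big)\Big(\sum_{i=1}^N i\,\mathbb P[T\ge i]^2\Big)\le H_N\,d\sum_{i=1}^N i\,\mathbb P[T=i]=H_N\,d\;\mathbb E[T].$$

Dividing by $\mathbb E[T]\in[1,N]$ gives $C(\tau)\le d\,H_N$. □

### 2.3 The logarithmic factor cannot be removed

The following example shows that the upper bound is sharp up to an absolute constant.

**Proposition 2.4.** *Let $\tau=1/3$. For every $N$ there is a testing problem with $N$ alternatives such that $ASD(2\tau)\le4$ and $C(\tau)\ge(H_N-1)/8$.*

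*Proof.* Let $D_0$ be uniform on $\{-1,1\}^N$. For $1\le j\le N$, let $D_j$ be $D_0$ conditioned on $z_j=1$, and give it prior mass

$$P(D_j)=\frac{c}{j(j+1)},\qquad c=1+\frac1N\in[1,2].$$

Suppose that $j$ is the least index with $D_j\in S$. Then $P(S)\le c/j$. The query $z\mapsto z_j$ has gap $1>2\tau$ on $D_j$, so $b_{2\tau}(S)\ge P(D_j)$. Therefore

$$\frac{P(S)^2}{b_{2\tau}(S)}\le\frac{c\,(j+1)}{j}\le4.$$

For any query $\phi$, we have $D_j[\phi]-D_0[\phi]=D_0[z_j\phi]$. The coordinates $z_j$ are orthonormal under $D_0$, so Bessel's inequality gives

$$\sum_{j=1}^N\big(D_j[\phi]-D_0[\phi]\big)^2\le D_0[\phi^2]\le1.$$

Thus each query $\tau$-distinguishes at most $8$ alternatives.

Given an algorithm that solves the problem, fix its coins and define $T$ as in the lower bound of Theorem 2.3. At most $8t$ alternatives have $T\le t$, so the $j$th smallest of $T(D_1),\ldots,T(D_N)$ is at least $j/8$. The prior masses decrease with $j$, so the rearrangement inequality gives

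$$\mathbb E[T]\;\ge\;\sum_{j=1}^N\frac{c}{j(j+1)}\cdot\frac j8\;\ge\;\frac{H_N-1}{8}.$$

Averaging over the coins completes the proof. □
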